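# Montgomery-Smith's inequality for reversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montgomery-Smith's inequality bounds the tail of the largest partial sum of i.i.d. random vectors by the tail of the last one. We prove it for stationary reversible Markov chains, with explicit universal constants and without moment, entropy, mixing or regeneration conditions. For lazy reversible chains, random scan Gibbs samplers and all other data augmentation chains, the inequality keeps its i.i.d. form. For a general reversible chain, either the two end terms of each sum receive weight 1/2, or the largest summand is added to the level. With the same convention on end terms, the maximum of the cumulative sum bridge is controlled by its midpoint. For data augmentation chains started from an atom, a version for regeneration blocks gives a Bernstein inequality without remainder terms. Finally, we show that no universal constants exist if detailed balance is only required up to a factor $\theta>1$, however close to 1.

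*2020 Mathematics Subject Classification.* 60E15, 60J05, 60B11.

*Key words and phrases.* Maximal inequalities, reversible Markov chains, empirical processes, regeneration blocks.

## 1. Introduction

Maximal inequalities turn a bound on one sum into a bound on a whole trajectory. They are needed whenever the number of summands is random or chosen from the data. For i.i.d. vectors in a Banach space, Montgomery-Smith (1993) proved that the partial sums satisfy
$$\mathbb P\Big(\max_{k\le n}\|S_k\|>Ct\Big)\le C\,\mathbb P(\|S_n\|>t)\tag{1.1}$$
with a universal constant $C$. Nothing is assumed about the law of the summands, and the right-hand side involves only one time and one level.

Bertail and Ciołek (2019) made (1.1) the basis of their Bernstein inequalities for regenerative Markov chains. They cut the path into i.i.d. blocks and use (1.1) to handle the random number of blocks. The incomplete blocks need separate hypotheses and leave additional terms in the bound. Such terms also occur in Adamczak (2008) and Bertail and Portier (2019). This leads to a basic question: does (1.1) hold for the chain itself, without any blocks?

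We show that it does for stationary reversible chains. If, for example, such a chain is lazy, then for every countable class $\mathcal F$ with a finite envelope,
$$\mathbb P\Big(\max_{1\le k\le l\le n}\sup_{f\in\mathcal F}\Big|\sum_{i=k}^l f(X_i)\Big|>20t\Big)\le 608\,\mathbb P\Big(\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n f(X_i)\Big|>t\Big).$$
The chain may mix arbitrarily slowly, or not at all. Without laziness, a correction of the end terms is needed in general, and it suffices.

The usual proof of (1.1) stops the sum when it first becomes large and argues that the remaining terms are unlikely to cancel it. A Markov chain may be stopped in a rare state from which cancellation is almost certain. We use instead the fact that, seen from any state of a reversible chain, the past and the future have the same law. First, this makes the second differences of the partial sums small, and a combinatorial lemma then shows that a typical partial sum is small. Next, a forward and a backward martingale force the past sum and the future sum to agree at all times simultaneously.

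Section 2 fixes notation and recalls two inequalities for independent variables. Section 3 contains the main theorems, followed by the regenerative case, extensions to continuous time and random fields, and a discussion of the hypotheses. The counterexample for nearly reversible chains is constructed in the Appendix.

## 2. Preliminaries

Let $X$ be a Markov chain on a standard Borel space $(E,\mathcal E)$, with transition probability $\Pi$ and invariant probability $\mu$. Under $\mathbb P_\mu$ the chain is stationary and indexed by $\mathbb Z$. We do not assume irreducibility.

Let $\mathcal F$ be a countable class of measurable real functions on $E$ whose envelope $F=\sup_{f\in\mathcal F}|f|$ is finite everywhere. We give $\mathbb B=\ell^\infty(\mathcal F)$ the supremum norm $\|\cdot\|$ and the $\sigma$-field generated by the coordinates. This is a standard Borel space on which addition and the norm are measurable. Put $\mathbf f(x)=(f(x))_{f\in\mathcal F}$ and
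$$S_n=\sum_{i=1}^n\mathbf f(X_i),\qquad T_n=\sum_{i=1}^n\frac{\mathbf f(X_{i-1})+\mathbf f(X_i)}2,\qquad S_0=T_0=0.$$
We call $T_n$ the trapezoidal sum. No centering is imposed, and the empirical process corresponds to the class $\{f-\mu(f)\}$. Functions with values in a separable Banach space are covered by taking a countable norming set of linear functionals.

A set $A$ with $\mu(A)>0$ is an atom if $\Pi(x,\cdot)$ is the same for all $x\in A$. We write $\mathbb P_A=\mathbb P_\mu(\cdot\mid X_0\in A)$. Let $\tau_A(0)=0$, let $\tau_A(j)$ be the time of the $j$-th return to $A$, and put $\tau_A=\tau_A(1)$. Kac's formula gives $\alpha=\mathbb E_A[\tau_A]<\infty$. Under $\mathbb P_A$ the blocks
$$B_j=(X_{\tau_A(j-1)+1},\dots,X_{\tau_A(j)}),\qquad j\ge1,$$
are i.i.d. We denote by $\mathbf f(B_j)$ the sum of $\mathbf f$ over $B_j$.

The inequality to be extended is the following; see de la Peña and Giné (1999, Theorem 1.1.5). Our proofs do not use it.

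**Theorem 2.1** (Montgomery-Smith's inequality). *For i.i.d. random vectors $Z_i$ in a separable Banach space and $t>0$,*
$$\mathbb P\Big(\max_{k\le n}\|Z_1+\dots+Z_k\|>30t\Big)\le9\,\mathbb P(\|Z_1+\dots+Z_n\|>t).$$

We shall use Doob's inequality $\mathbb P(\sup_kM_k\ge s)\le\mathbb E[M_0]/s$ for nonnegative martingales. Combined with the Laplace transform bound in Boucheron et al. (2013, Theorem 2.10), it gives the next statement.

**Theorem 2.2** (Bernstein's maximal inequality). *Let $Z_i$ be i.i.d. centered real variables with $\mathbb E|Z_1|^p\le\frac12p!\,vM^{p-2}$ for all integers $p\ge2$. Then, for $u>0$,*
$$\mathbb P\Big(\max_{j\le N}|Z_1+\dots+Z_j|>\sqrt{2Nvu}+Mu\Big)\le2e^{-u}.$$

## 3. Maximal inequalities for the tail probability of empirical processes of reversible Markov chains

We consider two conditions.

- **R1.** (Reversibility) The measure $\mu(dx)\Pi(x,dx')$ is symmetric.
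- **R2.** (Data augmentation) There are a standard Borel probability space $(E',\mu')$ and Markov kernels $K$ from $E$ to $E'$ and $K'$ from $E'$ to $E$ such that
$$\mu(dx)K(x,dy)=\mu'(dy)K'(y,dx),\qquad \Pi=KK'.$$

*Remark 3.1.* Under R2, one step consists in drawing an auxiliary variable $Y$ given the current state and then redrawing the state given $Y$. This implies R1. Condition R2 holds for:

- i.i.d. sequences, with $Y$ constant;
- squares of reversible kernels, with $Y$ the intermediate state;
- random scan Gibbs samplers, with $Y$ the chosen index together with the other coordinates;
- lazy kernels $\Pi=(I+\Pi')/2$ with $\Pi'$ reversible. From $x$, draw $x'\sim\Pi'(x,\cdot)$ and let $Y$ be the pair $(x,x')$ in uniformly random order.

**Remarks 3.2.** We compare the theorems below with earlier work.

1. The closest results known to us are those of Longla et al. (2012). For real centered square integrable $f$, under R1 and for $p>1$, they prove
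$$\Big\|\max_{k\le n}|S_k|\Big\|_{L^p}\le\Big\|\max_{k\le n}|f(X_k)|\Big\|_{L^p}+\Big(\frac{4p}{p-1}+3\Big)\max_{k\le n}\|S_k\|_{L^p}.$$
They also bound the tail of the maximum in terms of first moments. Their tool is the forward-backward martingale decomposition of Lyons and Zheng (1988); see also Wu (1999). We borrow the idea of pairing two martingales. Ours are conditional probabilities, so no integrability is required.

2. Ottaviani's inequality extends to uniformly mixing sequences, with terms that depend on the mixing coefficients (see Peligrad, 1985). Kevei and Mason (2011) show, under arbitrary dependence, that Bernstein bounds for all increments imply a maximal Bernstein bound. Here the tail may have any shape and need only be known for the last sum.

3. Pruss (1998) extended Montgomery-Smith's argument to finite exchangeable sequences, bounding the maximum by the sum of the first half of the terms. The i.i.d. case of Theorem 3.4 follows from his result, up to constants.

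4. Lemma 3.7 belongs to the circle of ideas around the stability of additive functions (Hyers, 1941) and linearity testing (Blum et al., 1993; Ergün et al., 2001). It replaces Montgomery-Smith's analysis of concentration points.

Our main result is the following.

**Theorem 3.3.** *Let $n\ge1$ and $t>0$.*

*(i) Under R1,*
$$\mathbb P_\mu\Big(\max_{0\le k\le l\le n}\|T_l-T_k\|>20t\Big)\le608\,\mathbb P_\mu(\|T_n\|>t),\tag{3.1}$$
$$\mathbb P_\mu\Big(\max_{0\le k\le l\le n}\|S_l-S_k\|>20t+\max_{1\le i\le n}F(X_i)\Big)\le1216\,\mathbb P_\mu(\|S_n\|>t).\tag{3.2}$$

*(ii) Under R2,*
$$\mathbb P_\mu\Big(\max_{0\le k\le l\le n}\|S_l-S_k\|>20t\Big)\le608\,\mathbb P_\mu(\|S_n\|>t).\tag{3.3}$$

Both sides of the next inequality are unchanged when a constant is added to $\mathbf f$. It says that the discrepancy between the two halves of a run controls the whole cumulative sum statistic.

**Theorem 3.4.** *Let $W=T$ under R1, or $W=S$ under R2. For $n\ge1$ and $t>0$,*
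$$\mathbb P_\mu\Big(\max_{0\le k\le2n}\Big\|W_k-\frac k{2n}W_{2n}\Big\|>440t\Big)\le2\cdot10^4\ \mathbb P_\mu(\|W_{2n}-2W_n\|>t).$$

*Remark 3.5.* Under R2, integrating (3.3) gives
$$\mathbb E_\mu\max_{k\le n}\|S_k\|^p\le608\cdot20^p\,\mathbb E_\mu\|S_n\|^p\qquad\text{for every }p>0.$$
This includes the range $p\le1$, where Doob's moment inequality is unavailable. Moreover, every stationary tail bound at time $n$ holds, up to these constants, for all subintervals of $[1,n]$ at once, and hence for intervals chosen from the data. This applies to scalar bounds such as those of Lezaud (1998) and Paulin (2015), and to matrix bounds such as that of Garg et al. (2018). We have not optimized the constants.

We prove both theorems in a common setting. A *reversible walk* is a stationary sequence $(Y_k,\xi_k)_{k\in\mathbb Z}$, with $Y_k$ in a standard Borel space and $\xi_k\in\mathbb B$, such that:

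- the law of $(Y_{k+1},\xi_{k+1})$ given $\mathcal P_k=\sigma(Y_i,\xi_i:i\le k)$ depends only on $Y_k$;
- $(Y_0,\xi_1,Y_1)$ and $(Y_1,\xi_1,Y_0)$ have the same law.

Define $W_0=0$ and $W_k-W_{k-1}=\xi_k$ for $k\in\mathbb Z$.

Under R1, take $Y_k=X_k$ and $\xi_k=(\mathbf f(X_{k-1})+\mathbf f(X_k))/2$, so that $W=T$. Under R2, let $\dots,X_0,Y_0,X_1,Y_1,\dots$ be the stationary sequence generated alternately by $K$ and $K'$, and take $\xi_k=\mathbf f(X_k)$. Given $X_1$, the variables $Y_0,Y_1$ are i.i.d. So this is a reversible walk, with $W=S$.

Applying the symmetry one step at a time shows that the law of $(Y_0,\xi_1,Y_1,\dots,\xi_m,Y_m)$ is invariant under reversal. Hence, for every $a\in\mathbb Z$,
$$(Y_{a-k},\,W_a-W_{a-k})_{k\in\mathbb Z}\ \text{ has the law of }\ (Y_k,W_k)_{k\in\mathbb Z}.\tag{3.4}$$
For $j\ge0$, let $\Lambda_j(y,\cdot)$ be the law of $W_j$ given $Y_0=y$. Put $\mathcal Q_k=\sigma(Y_i,\xi_{i+1}:i\ge k)$. The Markov property and (3.4) give
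$$\mathcal L(W_{k+j}-W_k\mid\mathcal P_k)=\Lambda_j(Y_k,\cdot)=\mathcal L(W_k-W_{k-j}\mid\mathcal Q_k).\tag{3.5}$$
In particular, these two increments are i.i.d. given $Y_k$.

Fix $n$, $t$ and a measurable $\mathbb B$-valued function $h$, and set
$$\varepsilon=\mathbb P(\|W_n-h(Y_0)\|>t).$$
Only $h=0$ is needed for Theorem 3.3.

**Lemma 3.6.** *For $a\in\mathbb Z$ and $0\le k\le n$,*
$$\mathbb P(\|W_{a+k}+W_{a-k}-2W_a\|>2t)\le2\varepsilon.$$

*Proof:* Let $Z=W_n-W_{n-k}$, and let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal P_{n-k}$. By (3.5) and stationarity, $Z-Z'$ has the law of the second difference in the statement. It is also the difference of $W_{n-k}+Z-h(Y_0)$ and $W_{n-k}+Z'-h(Y_0)$, each of which has the law of $W_n-h(Y_0)$. □

The next lemma is deterministic. We write $\mathbb Z_n=\mathbb Z/n\mathbb Z$.

**Lemma 3.7.** *Let $w:\mathbb Z_n\to\mathbb B$ and $s>0$. Let $G$ be the set of $b\in\mathbb Z_n$ for which fewer than $n/4$ points $x\in\mathbb Z_n$ satisfy*
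$$\|w(x)+w(2b-x)-2w(b)\|>s.\tag{3.6}$$
*If $|G|\ge3n/4$, then $\|w(b)-w(c)\|\le2s$ for all $b,c\in G$.*

*Proof:* Choose $b,c\in G$ maximizing $\Delta=\|w(b)-w(c)\|$. Fewer than $n/2$ points $x$ satisfy (3.6) for $b$ or for $c$. At most $n/2$ points satisfy $2b-x\notin G$ or $2c-x\notin G$. For any remaining $x$,
$$\Delta\ge\|w(2b-x)-w(2c-x)\|\ge2\|w(b)-w(c)\|-2s=2\Delta-2s.\qquad\square$$

**Proposition 3.8.** *Suppose that $\rho,\delta\ge0$ satisfy*
$$\mathbb P(\|h(Y_a)-h(Y_0)\|>\rho)\le\delta\qquad\text{for all }|a|\le2n.\tag{3.7}$$
*Then $V_k=W_k-\frac knh(Y_0)$ satisfies*
$$\mathbb P\Big(\max_{0\le k\le l\le n}\|V_l-V_k\|>20t+25\rho\Big)\le608\varepsilon+609\delta.$$

*Proof:* Put $t'=t+\rho$ and $\varepsilon'=\varepsilon+\delta$. By stationarity and (3.7),
$$\mathbb P(\|V_{a+n}-V_a\|>t')\le\varepsilon'\qquad\text{for }|a|\le2n.\tag{3.8}$$

*Step 1: two fixed times.* Identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$ and let $w(a)=V_a$. Fix $b,x\in\mathbb Z_n$. Modulo $n$, the pair $\{x,2b-x\}$ equals $\{b-k,b+k\}$ for some $0\le k\le n/2$. At most one of the integers $b\pm k$ lies outside $\{0,\dots,n-1\}$, and one shift by $n$ brings it back.

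The processes $V$ and $W$ have the same second differences. So Lemma 3.6 and (3.8) show that (3.6), with $s=3t'$, has probability at most $3\varepsilon'$. Two applications of Markov's inequality give, for the set $G$ of Lemma 3.7,
$$\mathbb P(b\notin G)\le12\varepsilon',\qquad\mathbb P(|G|<3n/4)\le48\varepsilon'.$$
By that lemma,
$$\mathbb P(\|V_c-V_b\|>6t')\le72\varepsilon'\qquad\text{for }0\le b,c<n.\tag{3.9}$$

*Step 2: a random interval containing $[0,n]$.* From now on, let $b$ and $c$ be uniform on $\{-2n+1,\dots,0\}$ and $\{n,\dots,3n-1\}$ respectively, independent of each other and of the walk. Each is brought into $\{0,\dots,n-1\}$ by at most two shifts by $n$. By (3.8) and (3.9), the event
$$\Omega=\Big\{\Big\|W_c-W_b-\frac{c-b}n\,h(Y_0)\Big\|>10t'\Big\}$$
has probability at most $76\varepsilon'$. Define $\Omega'$ in the same way with $h(Y_n)$ in place of $h(Y_0)$. The pair $(n-c,n-b)$ has the law of $(b,c)$, so (3.4) with $a=n$ gives $\mathbb P(\Omega')=\mathbb P(\Omega)$.

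*Step 3: all times at once.* For $0\le k\le n$, put
$$M_k=\mathbb P(\Omega\mid b,\mathcal P_k),\qquad M'_k=\mathbb P(\Omega'\mid c,\mathcal Q_k).$$
Both $(M_k)$ and $(M'_{n-k})$ are martingales. By Doob's inequality and (3.7), outside an event of probability at most $8\cdot76\varepsilon'+\delta=608\varepsilon+609\delta$ we have
$$\max_kM_k<\tfrac14,\qquad\max_kM'_k<\tfrac14,\qquad\|h(Y_n)-h(Y_0)\|\le\rho.\tag{3.10}$$
Assume (3.10) and fix $k$. On pairs $(j,z)\in\mathbb N\times\mathbb B$, consider the measure
$$m_k(\{j\}\times dz)=\frac1{2n}\,\mathbb I_{\{n\le j<2n\}}\,\Lambda_j(Y_k,dz),$$
which has total mass $1/2$.

Each of $c-k$ and $k-b$ is uniform on a set of $2n$ integers containing $\{n,\dots,2n-1\}$. By (3.5), the law of $(c-k,W_c-W_k)$ given $(b,\mathcal P_k)$ therefore dominates $m_k$. So does the law of $(k-b,W_k-W_b)$ given $(c,\mathcal Q_k)$. It follows that the inequalities
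$$\Big\|W_k-W_b+z-\frac{k-b+j}n\,h(Y_0)\Big\|\le10t',$$
$$\Big\|W_c-W_k+z-\frac{c-k+j}n\,h(Y_n)\Big\|\le10t'$$
fail on sets of pairs $(j,z)$ of $m_k$-measure at most $M_k$ and $M'_k$ respectively.

Since $M_k+M'_k<1/2$, some pair with $n\le j<2n$ satisfies both. As $0\le c-k+j\le5n$, replacing $h(Y_n)$ by $h(Y_0)$ in the second costs at most $5\rho$. Subtracting the two expressions eliminates $j$ and $z$, and gives
$$\|2V_k-V_b-V_c\|\le20t'+5\rho=20t+25\rho.$$
This holds for every $k\in\{0,\dots,n\}$ with the same $b$ and $c$. Comparing two values of $k$ completes the proof. □

*Proof of Theorem 3.3:* Proposition 3.8 with $h=0$ and $\rho=\delta=0$ gives (3.1) and (3.3).

The sum $T_n$ is the average of two vectors distributed as $S_n$, so $\mathbb P_\mu(\|T_n\|>t)\le2\mathbb P_\mu(\|S_n\|>t)$. For $k<l$,
$$S_l-S_k=T_l-T_{k+1}+\tfrac12\big(\mathbf f(X_{k+1})+\mathbf f(X_l)\big).$$
Thus (3.2) follows from (3.1). □

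*Proof of Theorem 3.4:* We first show that every $h$ satisfies (3.7) with $\rho=8t$ and $\delta=15\varepsilon$.

By (3.4), $\mathbb P(\|W_n-h(Y_n)\|>t)=\varepsilon$. Hence $\mathbb P(\|h(Y_n)-h(Y_0)\|>2t)\le2\varepsilon$. For $0\le k\le n$, let $Y'_n$ be a conditionally independent copy of $Y_n$ given $\mathcal P_{n-k}$. Then $(Y_0,Y'_n)$ has the law of $(Y_0,Y_n)$, while $(Y_n,Y'_n)$ has the law of $(Y_0,Y_{2k})$ by reversibility. Therefore
$$\mathbb P(\|h(Y_a)-h(Y_0)\|>4t)\le4\varepsilon\qquad\text{for even }a,\ |a|\le2n.\tag{3.11}$$

Now let $a$ be odd with $|a|<2n$, and write $D_i=W_{i+n}-W_i$. By Lemma 3.6 at $a$ and at $a+n$, we have $\|D_{a+1}+D_{a-1}-2D_a\|\le4t$ outside an event of probability at most $4\varepsilon$. Also $\mathbb P(\|D_i-h(Y_i)\|>t)=\varepsilon$ for every $i$. So, outside an event of probability at most $7\varepsilon$,
$$\big\|h(Y_a)-\tfrac12\big(h(Y_{a-1})+h(Y_{a+1})\big)\big\|\le4t.$$
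Together with (3.11) at $a\pm1$, this proves the claim.

Proposition 3.8 now yields, for every $h$,
$$\mathbb P\Big(\max_{0\le k\le n}\Big\|W_k-\frac knh(Y_0)\Big\|>220t\Big)\le10^4\,\mathbb P(\|W_n-h(Y_0)\|>t).\tag{3.12}$$

To choose $h$, represent $\Lambda_n(y,\cdot)$ as the law of $\varphi(y,U)$, with $\varphi$ measurable and $U$ uniform on $[0,1]$. This is possible because $\mathbb B$ is standard Borel. By (3.5),
$$\mathbb P(\|W_{2n}-2W_n\|>t)=\int_0^1\mathbb P(\|W_n-\varphi(Y_0,s)\|>t)\,ds.$$
So some $h=\varphi(\cdot,s)$ has $\varepsilon\le\mathbb P(\|W_{2n}-2W_n\|>t)$.

By (3.12) and by (3.4) with $a=0$, we have $\max_{|k|\le n}\|V_k\|\le220t$ outside an event of probability at most $2\cdot10^4\varepsilon$. On $[-n,n]$, the deviation of $W$ from its chord equals that of $V$ from its chord, and is then at most $440t$. A time shift by $n$ finishes the proof. □

### 3.1. The regenerative case

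The regenerative method splits $S_n$ into a first block, a sum of complete blocks and a last block. Each piece is an increment $S_l-S_k$. Under R2 and stationarity, (3.3) shows that the tail of each piece is controlled by that of $S_n$, so the splitting loses only constants.

In the other direction, when the chain starts from the atom, the complete blocks control the whole path.

**Theorem 3.9.** *Assume R2 and let $A$ be an atom. For $t>0$ and $N\ge1$,*
$$\mathbb P_A\Big(\max_{0\le k<\tau_A}\|S_k\|>2t\Big)\le8\,\mathbb P_A(\|\mathbf f(B_1)\|>t),\tag{3.13}$$
$$\mathbb P_A\Big(\max_{k\le\tau_A(N)}\|S_k\|>5t\Big)\le9\,\mathbb P_A\Big(\max_{j\le N}\Big\|\sum_{i=1}^j\mathbf f(B_i)\Big\|>t\Big).\tag{3.14}$$

*Proof:* Write $\tau=\tau_A$. For each $m$, the event $\{X_0\in A,\ \tau=m\}$ is unchanged when $(X_0,\dots,X_m)$ is reversed. Hence the $\mathbb P_A$-law of the string $(X_0,Y_0,X_1,\dots,Y_{\tau-1},X_\tau)$ is invariant under reversal. The sum $T_\tau$ is the average of $S_\tau$ and its reversed version, so
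$$\varepsilon:=\mathbb P_A(\|T_\tau\|>t)\le2\,\mathbb P_A(\|\mathbf f(B_1)\|>t).$$

For $0\le k<\tau$, write $T_\tau=U_k+U'_k$, where
$$U_k=\tfrac12\mathbf f(X_0)+S_k,\qquad U'_k=S_{\tau-1}-S_k+\tfrac12\mathbf f(X_\tau).$$
On $\{\tau>k\}$, the law of $U'_k$ given $(X_0,Y_0,\dots,X_k,Y_k)$ is $\Lambda(Y_k,\cdot)$, for a kernel $\Lambda$ that does not depend on $k$. Put
$$\psi(y,v)=\Lambda(y,\{z:\|v+z\|>t\}).$$
On $\{\tau>k\}$, $\psi(Y_k,U_k)$ is the conditional probability of $\{\|T_\tau\|>t\}$. Doob's inequality gives
$$\mathbb P_A\big(\psi(Y_k,U_k)\ge\tfrac12\text{ for some }k<\tau\big)\le2\varepsilon.$$
By reversal, the same bound holds with $U'_k$ in place of $U_k$.

Outside these two events, for every $k<\tau$ there is a $z$ with $\|U_k+z\|\le t$ and $\|U'_k+z\|\le t$. Thus $\|U_k-U'_k\|\le2t$. Since $2S_k=(U_k-U'_k)-(U_0-U'_0)$, we obtain (3.13).

For (3.14), let
$$\zeta_j=\max_{\tau_A(j-1)\le k<\tau_A(j)}\|S_k-S_{\tau_A(j-1)}\|.$$
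These variables are i.i.d. The function $q\mapsto1-(1-q)^N$ is increasing and concave on $[0,1]$ and vanishes at $0$. So (3.13) implies
$$\mathbb P_A\Big(\max_{j\le N}\zeta_j>4t\Big)\le8\,\mathbb P_A\Big(\max_{j\le N}\|\mathbf f(B_j)\|>2t\Big)\le8\,\mathbb P_A\Big(\max_{j\le N}\|S_{\tau_A(j)}\|>t\Big).$$
Finally, $\max_{k\le\tau_A(N)}\|S_k\|\le\max_{j\le N}\|S_{\tau_A(j)}\|+\max_{j\le N}\zeta_j$. □

Since $\tau_A(n)\ge n$, (3.14) transfers any maximal inequality for the i.i.d. block sums to the chain, with no boundary term. For a single function we obtain the following bound with the asymptotic variance.

**Corollary 3.10.** *Assume R2 and let $A$ be an atom. Let $f$ be a real function with $\mathbb E_Af(B_1)=0$ and $\sigma^2=\mathbb E_A[f(B_1)^2]/\alpha<\infty$. Suppose that*
$$\mathbb E_A|f(B_1)|^p\le\tfrac12p!\,\alpha\sigma^2M^{p-2}\qquad\text{for all integers }p\ge2.$$
*Choose $\kappa$ with $\mathbb E_A[\tau_A\wedge\kappa]\ge\alpha/2$. Then, for $n\ge1$ and $u>0$,*
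$$\mathbb P_A\Big(\max_{k\le n}\Big|\sum_{i=1}^kf(X_i)\Big|>15\sigma\sqrt{nu}+(5M+30\sigma\sqrt\kappa)\,u\Big)\le19e^{-u}.$$

*Proof:* We may assume $u\ge1$. Let $N=\lceil(4n+16\kappa u)/\alpha\rceil$ and $m=\mathbb E_A[\tau_A\wedge\kappa]$. Then $n\le Nm/2$. Chernoff's lower tail bound, applied to the block lengths truncated at $\kappa$, gives
$$\mathbb P_A(\tau_A(N)<n)\le e^{-Nm/(8\kappa)}\le e^{-u}.$$
Since $\alpha\le2\kappa$, we have $N\alpha\le4n+18\kappa u$. Apply (3.14) and Theorem 2.2 with
$$t=\sqrt{2N\alpha\sigma^2u}+Mu\le3\sigma\sqrt{nu}+(M+6\sigma\sqrt\kappa)u.\qquad\square$$

*Remark 3.11.* Bertail and Ciołek (2019) allow nonreversible chains and other initial laws. Besides a Bernstein condition on $f(B_1)$, they assume exponential moments for the first block and for the sum of $|f|$ over a block.

For general chains some such hypothesis is necessary, even under $\mathbb P_A$. Consider a chain that runs through deterministic loops of random length, with $f=1$ on the first half of each loop and $f=-1$ on the second. All block sums vanish, while the partial sums can be as large as half a loop.

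### 3.2. Continuous time and random fields

Let $(X_s)$ be a stationary reversible Markov process with càdlàg paths in a Polish space, and assume $\int_0^rF(X_s)\,ds<\infty$ a.s. Taking $Y_k=X_{kr/n}$ and $\xi_k=\int_{(k-1)r/n}^{kr/n}\mathbf f(X_s)\,ds$ gives a reversible walk. Apply Proposition 3.8 with $h=0$ and let $n\to\infty$ along powers of two. By continuity of the integral,
$$\mathbb P\Big(\sup_{0\le a\le b\le r}\Big\|\int_a^b\mathbf f(X_s)\,ds\Big\|>20t\Big)\le608\,\mathbb P\Big(\Big\|\int_0^r\mathbf f(X_s)\,ds\Big\|>t\Big).$$

Because $\mathcal F$ is arbitrary, Theorem 3.3 can also be iterated over coordinates, as is classical for independent arrays (compare Wichura, 1969). Let $(X_v)_{v\in\mathbb Z^d}$ be a random field. For a box $R\subset\mathbb R^d$ with integer corners, let $T(R)$ be the sum, over the unit lattice cubes in $R$, of the average of $\mathbf f(X_v)$ over the vertices of the cube.

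**Corollary 3.12.** *Assume that the field is translation invariant and that, for each $r\le d$, the slices $(X_v:v_r=k)$, $k\in\mathbb Z$, form a reversible Markov chain. Then, for every box $Q$ and $t>0$,*
$$\mathbb P\Big(\max_{R\subset Q}\|T(R)\|>20^dt\Big)\le608^d\,\mathbb P(\|T(Q)\|>t).$$

*Proof:* Let $\mathcal R_r$ be the set of boxes in $Q$ whose sides in directions $r+1,\dots,d$ are those of $Q$. Apply (3.1) to the chain of slices in direction $r$. The class is indexed by $(f,R)\in\mathcal F\times\mathcal R_{r-1}$, and the corresponding function sends a slice to the $(d-1)$-dimensional trapezoidal sum of $f$ over the cross-section of $R$. This gives, for $s>0$,
$$\mathbb P\Big(\max_{R\in\mathcal R_r}\|T(R)\|>20s\Big)\le608\,\mathbb P\Big(\max_{R\in\mathcal R_{r-1}}\|T(R)\|>s\Big).$$
Iterate, starting from $\mathcal R_0=\{Q\}$. □

For a translation invariant field, the hypothesis follows from reflection invariance and the Markov property across coordinate hyperplanes. No decay of correlations is required.

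### 3.3. The role of the hypotheses

The additional term in (3.2) cannot be dropped. Take $E=\{-1,1\}$, $\Pi(x,-x)=1-q$ and $f(x)=x$. Then $|S_1|=1$, whereas $\mathbb P_\mu(S_2\ne0)=q$ is arbitrarily small.

Stationarity cannot be replaced by an arbitrary starting point. Take a birth and death chain on $\{0,\dots,2m\}$ that starts at $0$ and moves up with probability close to 1. Let $f=1$ on $\{1,\dots,m\}$ and $f=-1$ elsewhere. With probability close to 1, $S_m=m$ and $S_{2m}=0$.

It is less evident that reversibility must hold exactly. The next theorem rules out approximate reversibility, even for bounded real functions and with all times allowed on the right-hand side.

**Theorem 3.13.** *For every $\theta>1$ and $C\ge1$, there are an irreducible aperiodic chain on a finite state space with*
$$\mu(x)\Pi(x,y)\le\theta\,\mu(y)\Pi(y,x)\qquad\text{for all }x,y,$$
*a real function $f$ with $|f|\le1$ and $\mu(f)=0$, and an integer $n$, such that*
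$$\mathbb P_\mu\Big(\max_{k\le n}|S_k|>C\Big)>C\max_{k\le n}\mathbb P_\mu(|S_k|>1).$$

The proof is given in the Appendix.

## Appendix

*Proof of Theorem 3.13:* Choose $\eta\in(0,1)$ with $(1+\eta)/(1-\eta)=\theta$. Let $m\ge10$ and $L,n\ge2$ be integers.

*The chain.* The states are the levels $0,\dots,L$ and the points $(i,\pm)$ for $1\le i\le L$. The $i$-th square is the cycle
$$i-1\to(i,+)\to i\to(i,-)\to i-1.$$
Give each of these four arrows weight $2^{-i}(1+\eta)$ and each reversed arrow weight $2^{-i}(1-\eta)$. Add a loop of weight $n^2-1$ at $0$ and a loop of weight $2^{-L}$ at $L$. Let $\Pi(x,\cdot)$ be proportional to the weights leaving $x$.

At every state the incoming and outgoing weights balance. So $\mu(x)\Pi(x,y)$ is proportional to the weight of $x\to y$, and the condition involving $\theta$ holds. The chain is irreducible and aperiodic. Put $f=0$ on the levels and
$$f(i,\pm)=\pm a_i,\qquad a_i=\frac1{L+m+1-i}.$$
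Then $|f|\le1$ and $\mu(f)=0$.

*One excursion.* An excursion begins when the chain leaves $0$ and ends at its next visit to $0$. Its law $\mathbf Q$ does not depend on $n$. Let $Z_0=0,Z_1,\dots,Z_R=0$ be the successive levels visited, with repetitions, and let $H=\max_rZ_r$.

Once entered, a square is crossed with probability $\beta=(1+\eta^2)/2$. Thus $Z_1=1$ with probability $\beta$. From a level $i\ge1$, $Z$ moves down with probability $2\beta/3$, moves up with probability $\beta/3$ if $i<L$, and otherwise stays.

Let $\mathcal Z$ be the $\sigma$-field generated by the levels and the squares used. Given $\mathcal Z$, the signs of the intermediate states are independent. The sign in the move from $Z_r$ to $Z_{r+1}$ has conditional mean $\gamma(Z_{r+1}-Z_r)$, where $\gamma=2\eta/(1+\eta^2)$. The sum of $f$ over the first $r$ moves is therefore
$$\gamma(a_1+\dots+a_{Z_r})+D_r,\tag{A.1}$$
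where $D_r$ is a sum of conditionally independent centered terms. By Hoeffding's lemma, for every $\mathcal Z$-measurable $r\le R$,
$$\mathbf Q[e^{\pm\lambda D_r}\mid\mathcal Z]\le\exp\Big(\frac{\lambda^2}2\sum_{s<R}(L+m-Z_s)^{-2}\Big).\tag{A.2}$$
We claim that, for every such $r$,
$$\mathbf Q(|D_r|>20)\le2^{3-L-2m}.\tag{A.3}$$

Fix $j\in\{0,\dots,L\}$ and put
$$y=L+m-j,\qquad\lambda=\frac y{10},\qquad w_i=\frac{\lambda^2}{2(L+m-i)^2}\quad(0\le i\le L).$$
Then $w_i\le1/200$ for $i\le j$, and $\sum_{i\le j}w_i\le y/100$. Also $w_i\le w_{i+1}\le\frac54w_i$ for $i<L$. Define
$$G_-(i)=\exp\Big(16\sum_{l=0}^iw_l\Big),\qquad G_+(i)=2^i/G_-(i).$$
Consider $G_-$ for $1\le i\le j$ and $G_+$ for $1\le i<j$, and write $x=16w_i\le0.08$. In both cases, the mean value of $G_\pm$ after one move from $i$, divided by $G_\pm(i)$, is at most
$$1+\beta\Big(\frac23e^{-x}+\frac13e^{5x/4}-1\Big)\le1+\beta\Big(-\frac x4+\frac{19}{16}x^2\Big)\le1-\frac x{16}\le e^{-w_i}.$$
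Here we used $e^s\le1+s+s^2$ for $|s|\le1$, and $\beta\ge1/2$. So $G_\pm(Z_k)\exp(\sum_{s<k}w_{Z_s})$ is a supermartingale while $Z$ remains in the stated range.

Suppose $j\ge1$. Apply optional stopping with $G_+$ from level $1$ until $Z$ hits $0$ or $j$. Then apply it with $G_-$ from level $j$ until $Z$ hits $0$ or exceeds $j$. This gives
$$\mathbf Q\Big[\exp\Big(\sum_{s<R}w_{Z_s}\Big);\,H=j\Big]\le e^{w_0}\,\frac{G_+(1)}{G_+(j)}\,\frac{G_-(j)}{G_-(0)}\le2^{1-j}e^{y/3}.$$
The final bound also holds for $j=0$, since then $R=1$. By (A.2) and Markov's inequality,
$$\mathbf Q(|D_r|>20,\ H=j)\le2e^{-2y}\,2^{1-j}e^{y/3}=2^{2-L-m}(2e^{-5/3})^y.$$
As $2e^{-5/3}<1/2$, summing over $y\ge m$ proves (A.3).

Take first $r=R$. By (A.1) and (A.3), the total sum of $f$ over an excursion exceeds $20$ in absolute value with probability at most $2^{3-L-2m}$.

On the other hand, the gambler's ruin formula gives $\mathbf Q(H=L)=\beta/(2^L-1)\ge2^{-L-1}$. Apply (A.3) at the first visit to $L$, or at $R$ if there is none. With probability at least $2^{-L-2}$, some partial sum of the excursion reaches
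$$J=\gamma\sum_{z=m+1}^{m+L}\frac1z-20.$$

*The stationary chain.* Keep $m$ and $L$ fixed and let $n\to\infty$. The chain leaves $0$ with probability $n^{-2}$ at each step, and $\mu(0)=1-O(n^{-2})$. The probability that two excursions begin before time $n$ is $O(n^{-2})$. If $X_0=X_k=0$ and at most one excursion has begun, then $S_k$ is either zero or the total of that excursion. Hence
$$\limsup_{n\to\infty}\ n\max_{k\le n}\mathbb P_\mu(|S_k|>20)\le2^{3-L-2m}.$$
With probability $(1+o(1))/(2n)$, the chain starts at $0$ and an excursion begins before time $n/2$. Its duration is less than $n/2$ with conditional probability tending to 1. Hence
$$\liminf_{n\to\infty}\ n\,\mathbb P_\mu\Big(\max_{k\le n}|S_k|\ge J\Big)\ge2^{-L-3}.$$
Choose $m$ with $2^{2m-6}>C$, then $L$ with $J>20C$, and finally $n$ large. Dividing $f$ by $20$ completes the proof. □
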